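# The Best Guaranteed Sharpe Ratio for Large Gaussian Portfolios with Unequal Return Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assets are listed at different dates, so a large portfolio must usually be estimated from histories of unequal length. We study this problem for i.i.d. normal returns with a bounded maximum Sharpe ratio, when the number of assets is at most a fixed multiple of the shortest history. No sparsity is assumed, and the covariance matrix may be unrestricted. We determine the highest Sharpe ratio that a portfolio rule can asymptotically guarantee in two settings. When standardized alphas are drawn independently from a bounded number of unknown laws, it is given by the Bayes risk of an explicit normal-means problem. When they are nonrandom and the covariance matrix is unrestricted, it is given by a one-parameter recursion. A single regression-based portfolio attains both limits and asymptotically meets the risk constraint. By contrast, the classical maximum likelihood portfolio can do worse than discarding the extra history.

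**Keywords:** Markowitz optimization; Unbalanced panel; Sharpe ratio; Minimax; Empirical Bayes

## 1 INTRODUCTION

### 1.1 The Problem of Unequal Histories

The mean-variance efficient portfolio depends on the mean $\mu$ and covariance matrix $\Sigma$ of excess returns. Its squared Sharpe ratio is $\theta=\mu'\Sigma^{-1}\mu$. High-dimensional theory for estimating this portfolio generally assumes that all $N$ assets are observed over the same $T$ periods. In actual markets, factors and old firms have long records and recent listings have short ones.

Ao, Li and Zheng (2017), hereafter ALZ, illustrate the gap. Their MAXSER portfolio is asymptotically efficient and controls risk under normality and a sparsity condition. It needs a rectangular sample, so their empirical work excludes stocks with incomplete records. They also stress that large portfolios are intrinsically hard to estimate without structure. This leaves a basic question: *given the histories that exist, and without sparsity, how much of $\theta$ can an investor secure, and by what rule?*

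### 1.2 Challenges for Large Unbalanced Panels

We measure a portfolio $w$ by the square of the positive part of its Sharpe ratio,
$$S(w)=\frac{\max(w'\mu,0)^2}{w'\Sigma w},\qquad S(0)=0 .$$
For a rectangular normal sample with $N/T\to\rho<1$, equation (1.1) of ALZ gives
$$S(\text{plug-in})\xrightarrow{P}\frac{\theta^2(1-\rho)}{\theta+\rho}.\tag{1.1}$$

With unequal histories, the natural step is to plug in the maximum likelihood estimates based on all the data. This can be harmful. Suppose that $N/T\to3/4$, that two thirds of the assets have histories much longer than $T$, and that the efficient portfolio holds only these old assets. Proposition 1 shows that
$$S(\text{plug-in, all data})\xrightarrow{P}\frac{\theta^2}{4+5\theta},\qquad S(\text{plug-in, last }T\text{ periods})\xrightarrow{P}\frac{\theta^2}{3+4\theta}.\tag{1.2}$$
The extra data make the portfolio worse, even though the full value $\theta$ is attainable in this example. Dropping the young assets is no general remedy, since in another market they may carry all of $\theta$.

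### 1.3 Existing Methods and Bounds

Anderson (1957) factored the normal likelihood of nested samples into regressions. Andersson and Perlman (1991) extended this to lattice conditional independence models. Stambaugh (1997) developed maximum likelihood and Bayesian portfolio analysis for unequal histories, and Pástor (2000) studied portfolios under priors on alphas. Gramacy, Lee and Silva (2007) used regularized regressions to handle many assets. These papers do not determine the attainable Sharpe ratio when $N$ grows with the histories.

For rectangular samples, Kan and Zhou (2007), El Karoui (2010, 2013) and Ledoit and Wolf (2017) analyze or optimize particular families of rules. Closest to our question, Da, Nagel and Xiu (2024) bound the Sharpe ratio of every feasible arbitrage strategy in a factor model with random alphas, and give a strategy that attains the bound. We adopt their random-alpha formulation in Theorem 2. What we add is unequal histories and the cost of learning a covariance matrix that may be completely unrestricted. We require $N=O(T)$ throughout.

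Several of our tools are classical. Triangular structure in minimax problems goes back to James and Stein (1961) and Giri, Kiefer and Stein (1963). We also use empirical Bayes shrinkage (Robbins (1956)), least favorable Gaussian priors (Pinsker (1980)), aggregation on held-out data (Nemirovski (2000)), and the link between leverage and minimax prediction risk (Mourtada (2022)).

### 1.4 Our Contributions

Order the assets from oldest to youngest. Let asset $i$ have $T_i$ observations, and regress it on the $p_i$ older assets needed to hedge it. With an unrestricted covariance matrix, $p_i=i-1$. Let $\delta_i$ be its alpha divided by its residual volatility, and let $\theta_i$ be the squared maximum Sharpe ratio of its hedges. Our results identify the attainable squared Sharpe ratio with
$$\sum_{i:\,T_i>p_i}\Big(1-\frac{p_i}{T_i}\Big)\big(\delta_i^2-\mathrm{MSE}_i\big),\tag{1.3}$$
where $\mathrm{MSE}_i$ is the error in estimating $\delta_i$ from one normal observation with variance $(1+\theta_i)/(T_i-p_i)$.

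More precisely, for i.i.d. normal returns, bounded $\theta$ and $N=O(\min_iT_i)$, we prove the following asymptotic statements.

(i) One portfolio attains at least (1.3) in every market, for the best estimator in a broad shrinkage class, and meets the risk constraint. It is also efficient under the sparsity condition of ALZ (Theorem 1).

(ii) Suppose the $\delta_i$ are independent, identically distributed within a bounded number of consecutive groups, and $\theta$ has vanishing variance. Then this portfolio attains the expectation of (1.3) with the Bayes error. No rule can guarantee more over the covariance matrix, even if it knows the laws of the $\delta_i$ (Theorem 2).

(iii) For nonrandom alphas and an unrestricted covariance matrix, we compute the minimax Sharpe ratio for every pattern of listing dates. The same portfolio attains it (Theorem 3).

We know of no earlier result that gives these limits for unequal histories.

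## 2 THE SEQUENTIALLY HEDGED REGRESSION METHODOLOGY

### 2.1 A Triangular Representation

Count periods $t=1,2,\dots$ backward from the present. Asset $i$ is observed for $t\le T_i$, where $T_1\ge\dots\ge T_N=:T$ are nonrandom.

Each asset has a known *hedge set* $H_i\subset\{1,\dots,i-1\}$ of size $p_i$. We require that $j\in H_i$ implies $H_j\subset H_i$. Excess returns satisfy
$$r_i=\alpha_i+\beta_i'r_{H_i}+\sigma_i\varepsilon_i,\qquad \varepsilon\sim N(0,I_N),\tag{2.1}$$
with unknown $\alpha_i$, $\beta_i$ and $\sigma_i>0$. Two cases are of particular interest.

- **Scenario I: unrestricted covariance.** Take $H_i=\{1,\dots,i-1\}$. Every nondegenerate normal law has the form (2.1).
- **Scenario II: factors and industries.** The first assets are traded factors, each hedged by the earlier factors. A stock is hedged by the factors and by the older stocks in its industry. The idiosyncratic covariance matrix is then an arbitrary block-diagonal matrix.

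Put $\delta_i=\alpha_i/\sigma_i$ and $z=\delta+\varepsilon$. Then $r=Lz$, where $L$ has a positive diagonal and $L_{ij}=0$ unless $j\in H_i\cup\{i\}$. Such matrices form a group. We call $\Sigma=LL'$ *admissible*. A market is a pair $(\delta,\Sigma)$, with $\mu=L\delta$. Since $r_{H_i}$ and $z_{H_i}$ span the same portfolios,
$$\theta=\sum_{i=1}^N\delta_i^2,\qquad \theta_i=\sum_{j\in H_i}\delta_j^2 .$$
This is the decomposition of Treynor and Black (1973) and Gibbons, Ross and Shanken (1989), applied one asset at a time.

**Assumption:**

- **A1** Returns are i.i.d. over time and follow (2.1).
- **A2** $T\to\infty$ and $N\le\bar\rho\,T$ for a constant $\bar\rho$.
- **A3** $\theta\le M$ for a constant $M$.

**Remark 1.** The constant $\bar\rho$ may exceed one, and the older histories may be arbitrarily long. No bound is placed on the eigenvalues of $\Sigma$ or on the efficient weights.

### 2.2 A Normal-Means Benchmark

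Let $h_i=\max(1-p_i/T_i,0)$. When $h_i>0$, define
$$s_i^2=\frac{1+\theta_i}{T_i-p_i},\qquad y_i=\frac1{\sqrt T\,s_i},\qquad\text{so that}\quad h_is_i^2=\frac{1+\theta_i}{T_i}.\tag{2.2}$$
Sums involving $s_i$ run over the assets with $h_i>0$.

Imagine observing $\delta_i+s_i\zeta_i$, with $\zeta_i\sim N(0,1)$, and estimating $\delta_i$ by
$$\widehat\delta_i=s_if_i(\delta_i/s_i+\zeta_i,\ y_i).$$
Let $\mathcal F_J$ be the class of sequences $f_i(x,y)=g_ix+\varphi_i(x,y)$ such that:

- $g_i\in[0,1]$;
- $\varphi_i$ is $J$-Lipschitz and vanishes outside $[-J,J]^2$;
- the map $i\mapsto f_i$ changes at most $J$ times.

This class allows linear shrinkage with a nonlinear correction, both varying with the age of the asset. The benchmark is
$$\Lambda_J(\delta)=\sup_{f\in\mathcal F_J}\sum_ih_i\Big(\delta_i^2-E(\widehat\delta_i-\delta_i)^2\Big).\tag{2.3}$$

### 2.3 Implementation Steps

Let $\psi_0(x,y)=x$. Fix compactly supported Lipschitz functions $\psi_1,\psi_2,\dots$ whose span is dense in $C_0(\mathbb R^2)$, for example the dyadic tent functions. Put $m=\lfloor\sqrt T\rfloor$. For a risk level $\sigma$, the *Sequentially Hedged Regression* (SHR) portfolio is built as follows.

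**Step 1** For each asset with $h_i\ge1/\log T$, use the periods $2m<t\le T_i$. Let $Y_i$ contain its returns and $R_i$ those of its hedges. Compute:

- the portfolio $b_i$ with weights $(R_i'R_i)^{-1}R_i'\mathbf 1$ on $H_i$, and $\pi_i=\|\mathbf 1-R_ib_i\|^2$;
- the portfolio $v_i$ with weight one on asset $i$ and weights $-(R_i'R_i)^{-1}R_i'Y_i$ on $H_i$;
- the residual standard error $\widehat\sigma_i$ and the intercept $t$-statistic $\xi_i$ from regressing $Y_i$ on $(\mathbf 1,R_i)$.

**Step 2** Form a list of candidate portfolios $D_1,D_2,\dots$. It consists of the $N$ assets, the $b_i$, and
$$\sum_{i\le j,\ h_i\ge1/k}\frac{h_i\,\psi_l\big(\xi_i,\sqrt{\pi_i/T}\big)}{\widehat\sigma_i\sqrt{\pi_i}}\;v_i\tag{2.4}$$
for all integers $j\le N$, $1\le k\le\log T$ and $0\le l\le\log T$.

**Step 3** Let $\widehat n_a^2=m^{-1}\sum_{t\le m}(D_a'r_t)^2$. Set $\widetilde w=\sum_a\widehat c_aD_a$, where
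$$\widehat c\in\arg\min_c\ \frac1m\sum_{t\le m}\Big(1-\sum_ac_aD_a'r_t\Big)^2\quad\text{subject to}\quad\sum_a|c_a|\,\widehat n_a\le\log T.\tag{2.5}$$

**Step 4** If $\widetilde w=0$, replace it by the first asset. Scale $\widetilde w$ by a positive number so that its sample standard deviation over $m<t\le2m$ equals $\sigma$. Call the result $\widehat w$.

**Remark 2.** Step 3 regresses a constant on returns, as in Britten-Jones (1999), under an $\ell_1$ constraint, as in ALZ. Here sparsity is constructed rather than assumed. We prove that in every market, some combination of the candidates with bounded standardized $\ell_1$-norm nearly attains (2.3).

### 2.4 Main Result I: A Guarantee in Every Market

We write $X\ge Y-o_P(1)$ if $P(X<Y-\eta)\to0$ for every $\eta>0$.

**Theorem 1.** *Under A1–A3, the following hold uniformly over markets, histories and hedge sets.*

*(a) $(m-1)\sigma^2/(\widehat w'\Sigma\widehat w)\sim\chi^2_{m-1}$. In particular, the risk of $\widehat w$ converges to $\sigma$ in probability.*

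*(b) For every fixed $J$, $S(\widehat w)\ge\Lambda_J(\delta)-o_P(1)$.*

*(c) If $\theta>0$ and the efficient portfolio $w^*=\sigma\Sigma^{-1}\mu/\sqrt\theta$ satisfies $\sum_i|w_i^*|(Er_i^2)^{1/2}\le M\sigma$, then $S(\widehat w)\ge\theta-o_P(1)$.*

For fixed $\sigma$ and large enough $M$, the condition in (c) follows from Assumptions A2–A4 of ALZ.

### 2.5 Main Result II: The Exact Limit with Random Alphas

Now draw $\delta$ once, before the returns are generated. In place of A3, assume the following.

**Assumption:**

- **B1** The $\delta_i$ are independent, $\sum_iE\delta_i^2\le M$, and $\sum_i\mathrm{Var}(\delta_i^2)\to0$.
- **B2** The law of $\delta_i$ changes at most $K$ times as $i$ runs from $1$ to $N$, for a constant $K$.

The laws may depend on $T$ and may be sparse or dense. A bounded number of factors with nonrandom Sharpe ratios is allowed.

Let $\bar s_i$ be $s_i$ with $\theta_i$ replaced by $E\theta_i$. Define
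$$G_i(v)=E\Big[\big(E[\delta_i\mid\delta_i+\sqrt v\,\zeta_i]\big)^2\Big],\qquad\Lambda^*=\sum_ih_i\,G_i(\bar s_i^2).\tag{2.6}$$
A *rule* is any measurable, possibly randomized, map from the observed panel to portfolio weights.

**Theorem 2.** *Assume A1, A2, B1 and B2.*

*(a) $S(\widehat w)\ge\Lambda^*-o_P(1)$, uniformly over admissible $\Sigma$.*

*(b) For every $\eta>0$ there is $\kappa=\kappa(\eta,M,\bar\rho)$ with the following property for all large $T$. For every admissible $\Sigma_0$ and every rule $w$, there is an admissible $\Sigma$ such that $\kappa^{-1}\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$ and*
$$P\big(S(w)>\Lambda^*+\eta\big)\le\eta .$$
*The rule may depend on $\Sigma_0$ and on the laws of the $\delta_i$.*

**Remark 3.** The constant $\kappa$ grows as $\eta$ decreases, but it does not depend on $N$ or $T$. Taking $\Sigma_0=I$ shows that matrices with bounded condition numbers suffice for the bound. Part (b) concerns guarantees: a rule that guesses $\Sigma$ well may do better at that particular $\Sigma$.

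**Remark 4.** The shortfall from efficiency has two parts:
$$E\theta-\Lambda^*=\sum_{i=1}^N\min\Big(\frac{p_i}{T_i},1\Big)E\delta_i^2+\sum_ih_i\big(E\delta_i^2-G_i(\bar s_i^2)\big).$$
The first is the cost of learning hedges, and the second is the cost of learning alphas. Under the assumptions of Theorem 2, efficiency can be guaranteed over all admissible $\Sigma$ if and only if both tend to zero. The first cost remains even if the alphas are known.

### 2.6 Main Result III: The Minimax Sharpe Ratio

Consider Scenario I with nonrandom $\delta$. If $N>T$, set $V(\theta)=0$. Otherwise, for $\ell\in[0,h_N]$, define $g_N(\ell),\dots,g_1(\ell)\in[0,1]$ in that order by
$$h_i\,g_i(2-g_i)=\ell+\sum_{j>i}\frac{g_j^2}{T_j}.\tag{2.7}$$
Appendix D shows that each equation has a unique solution. Set
$$V(\theta)=\max_{0\le\ell\le h_N}\Big\{\theta\ell-\sum_{i=1}^N\frac{g_i(\ell)^2}{T_i}\Big\}.\tag{2.8}$$

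**Theorem 3.** *Assume A1–A3 in Scenario I.*

*(a) $S(\widehat w)\ge V(\theta)-o_P(1)$, uniformly over markets.*

*(b) For every $\theta_0\in(0,M)$ and $\eta>0$ there is a constant $\kappa$ with the following property for all large $T$. For every rule $w$, there is a market with $|\theta-\theta_0|\le\eta$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ in which*
$$P\big(S(w)>V(\theta)+\eta\big)\le\eta .$$

## 3 ANALYTICAL COMPARISONS

Throughout this section we work in Scenario I with fixed $\theta>0$ and $N/T\to\rho<1$. The first $N_1$ assets are old, with $N_1/T\to a\in[0,\rho]$. They share a history whose length, divided by $T$, tends to infinity. The remaining assets have history $T$.

### 3.1 The Value of Long Histories

**Corollary 1.** *In this setting,*
$$V(\theta)\to\frac{\theta^2(1-\rho)}{\theta+(\rho-a)/(1-a)} .$$

At $a=0$ this is (1.1). For $a>0$ it is strictly larger, so the plug-in rule on the truncated sample is not minimax. Long histories reduce the additive penalty in the denominator. They leave the factor $1-\rho$ unchanged, because a young asset's hedge must be learned from its own short record.

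### 3.2 The Maximum Likelihood Portfolio

**Proposition 1.** *Assume A1. Let $a=1/2$ and $\rho=3/4$, and suppose that $\delta_i=0$ for every young asset. Then (1.2) holds, whereas $S(\widehat w)\xrightarrow{P}\theta$.*

## 4 CONCLUSION

For i.i.d. normal returns with bounded $\theta$ and $N=O(T)$, unequal histories act through two numbers per asset: the hedging efficiency $h_i$ and the noise level $s_i$. These determine the best guaranteed Sharpe ratio under B1–B2, and the minimax Sharpe ratio when the covariance matrix is unrestricted. The SHR portfolio attains both.

The results are asymptotic, and we have not examined finite-sample performance. Heavy tails, serial dependence and listing dates that depend on returns are not covered.

## Appendix A Proof of Theorem 1

For an independent future return $r$, write $\mathcal L(w)=E_r(1-w'r)^2$. Minimizing over scale gives
$$\min_{c\in\mathbb R}\mathcal L(cw)\le\frac1{1+S(w)}\le\mathcal L(w).\tag{A.1}$$

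### A.1 A Preliminary Lemma

**Lemma 1.** *Fix $\epsilon>0$. Let $Z$ have $n\ge T/2$ i.i.d. rows $N(a,I_p)$, with $p\le(1-\epsilon)n$, $p\le\bar\rho T$ and $\|a\|^2\le M+1$. With probability $1-O(T^{-2})$,*
$$\lambda_{\min}(Z'Z)\ge c_\epsilon n,\qquad1+\operatorname{tr}(Z'Z)^{-1}=\frac{(1+o(1))\,n}{n-p},\qquad\min_b\|\mathbf 1-Zb\|^2=\frac{(1+o(1))(n-p)}{1+\|a\|^2}.$$
*Here $c_\epsilon>0$, and the $o(1)$ terms have uniform deterministic bounds. The first inequality needs no bound on $a$.*

*Proof.* Write $Z'Z=W+n\bar z\bar z'$, where $W$ is standard Wishart with $n-1$ degrees of freedom and is independent of the sample mean $\bar z$. The first claim follows from the bound
$$P\big(\lambda_{\min}(W)^{1/2}\le\sqrt{n-1}-\sqrt p-x\big)\le e^{-x^2/2}$$
of Davidson and Szarek (2001, Theorem II.13).

Each diagonal entry of $W^{-1}$ has the law of $1/\chi^2_{n-p}$. The rank-one term changes the trace of the inverse by at most $\|W^{-1}\|$. Finally,
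$$\min_b\|\mathbf 1-Zb\|^2=\frac n{1+n\bar z'W^{-1}\bar z}\overset{\mathcal D}=\frac{nY}{X+Y},$$
with independent $X\sim\chi_p^2(n\|a\|^2)$ and $Y\sim\chi^2_{n-p}$. Chi-square tail bounds at deviation $nT^{-1/4}$, with a union bound, give the other two claims. □

### A.2 Proof of the Theorem

Part (a) holds because periods $m+1,\dots,2m$ are independent of $\widetilde w$. We turn to (b). Below, $C$ may depend on $M,\bar\rho,J$ and a fixed tolerance $\eta$.

**1. Reduction to finitely many functions.** Choose an integer $k\ge M/\eta$ and let $I=\{i:h_i\ge1/k\}$. Each term of (2.3) is at most $h_i\delta_i^2$, so restricting the sum to $I$ lowers it by at most $\eta$. On $I$ we have $s_i^2\le C/T$, and hence $\sum_Is_i^2\le C$.

Changing each $\varphi_i$ by at most $\eta'\le1$ in supremum norm changes the restricted sum by at most $C\eta'$. By the Arzelà–Ascoli theorem, we may therefore take the $\varphi_i$ from a finite subset $\Phi$ of $\operatorname{span}(\psi_1,\psi_2,\dots)$ that does not depend on $T$ or on the market. Fix such a sequence $f$, with at most $J$ changes, for which
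$$\Lambda:=\sum_{i\in I}h_i\big(\delta_i^2-E(\widehat\delta_i-\delta_i)^2\big)\ge\Lambda_J(\delta)-3\eta .$$
All remaining sums in this appendix are over $I$.

**2. A comparison portfolio.** Express portfolios by their weights on $z$. A weight vector $u$ then has mean $u'\delta$ and variance $\|u\|^2$. Let $Z_i$ and $\boldsymbol\varepsilon_i$ contain $z_{H_i}$ and $\varepsilon_i$ over the periods used for asset $i$ in Step 1. With $e_i$ the $i$th unit vector,
$$b_i=(Z_i'Z_i)^{-1}Z_i'\mathbf 1,\qquad v_i/\sigma_i=e_i-\delta_ib_i-d_i,\qquad d_i:=(Z_i'Z_i)^{-1}Z_i'\boldsymbol\varepsilon_i .$$
Also $\xi_i=(\delta_i\sqrt{\pi_i}+\zeta_i)/\varrho_i$, where
$$\varrho_i=\widehat\sigma_i/\sigma_i,\qquad\zeta_i=(\mathbf 1-Z_ib_i)'\boldsymbol\varepsilon_i/\sqrt{\pi_i}.$$

Let $\mathcal G_i$ be generated by the observed returns of assets $1,\dots,i$ in periods $t>2m$. Given $\mathcal G_{i-1}$, the variables $d_i,\zeta_i,\varrho_i$ depend on orthogonal projections of $\boldsymbol\varepsilon_i$, so they are independent. Moreover, $d_i\sim N(0,(Z_i'Z_i)^{-1})$, $\zeta_i\sim N(0,1)$, and $\varrho_i^2$ is a normalized chi-square with at least $T/C$ degrees of freedom. In particular, the $\zeta_i$ are i.i.d.

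Define
$$a_i=\frac{h_if_i(\xi_i,\sqrt{\pi_i/T})}{\varrho_i\sqrt{\pi_i}},\qquad u=\sum_ia_i\frac{v_i}{\sigma_i}+\sum_ia_i\delta_ib_i=\sum_ia_i(e_i-d_i).\tag{A.2}$$
We claim that
$$2u'\delta-\|u\|^2=\Lambda+o_P(1).\tag{A.3}$$

By Lemma 1 and chi-square concentration, there is a deterministic $\Delta\to0$ such that, with probability tending to one, every $i\in I$ satisfies
$$\|(Z_i'Z_i)^{-1}\|\le\frac C{T_i},\quad\Big|1+\operatorname{tr}(Z_i'Z_i)^{-1}-\frac1{h_i}\Big|\le\Delta,\quad|s_i\sqrt{\pi_i}-1|\le\Delta,\quad|\varrho_i-1|\le\Delta.\tag{A.4}$$
For the moment calculations, set $a_i=0$ whenever (A.4) fails for $i$. This preserves the conditional independence of $a_i$ and $d_i$, and gives
$$|a_i|\le\bar a_i:=C\big(|\delta_i|+T^{-1/2}(1+|\zeta_i|)\big).$$
Here $\bar a_i$ is independent of $\mathcal G_{i-1}$, and $\sum E\bar a_i^2+\sum E\bar a_i^4\le C$.

Let $u_{<i}=\sum_{j<i}a_j(e_j-d_j)$. Both $u_{<i}$ and $d_i$ are orthogonal to $e_i$. Hence
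$$\|u\|^2=\sum_ia_i^2(1+\|d_i\|^2)-2\sum_ia_id_i'u_{<i},\qquad u'\delta=\sum_ia_i\delta_i-\sum_ia_id_i'\delta .$$
The first identity also holds for partial sums, and its last term has mean zero. Thus $E\|u_{<i}\|^2\le C$ and $E\|u\|^2\le C$. The three sums
$$\sum_ia_id_i'u_{<i},\qquad\sum_ia_id_i'\delta,\qquad\sum_ia_i^2\big(\|d_i\|^2-\operatorname{tr}(Z_i'Z_i)^{-1}\big)$$
are sums of martingale differences. By (A.4), each has variance at most $C/T$. It follows that
$$2u'\delta-\|u\|^2=\sum_i\big(2a_i\delta_i-a_i^2/h_i\big)+o_P(1).$$

The functions in $\Phi$ are Lipschitz with compact support. So, on (A.4),
$$|a_i-h_i\widehat\delta_i|\le C\Delta\,\bar a_i .$$
The last sum therefore equals $\sum h_i\big(\delta_i^2-(\widehat\delta_i-\delta_i)^2\big)+o_P(1)$. These terms are independent. Since $\widehat\delta_i-g_i\delta_i$ is bounded by $Cs_i(1+|\zeta_i|)$, their total variance is at most $C\sum s_i^2(\delta_i^2+s_i^2)\le C/T$. This proves (A.3).

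**3. The comparison portfolio has bounded cost.** Let $n_a^2=E_r(D_a'r)^2$. In $z$-coordinates, $n_a^2\le(1+M)\|D_a\|^2$.

On (A.4), $\|b_i\|^2\le T_i\|(Z_i'Z_i)^{-1}\|\le C$. Hence $\sum|a_i\delta_i|\,\|b_i\|=O_P(1)$.

The portfolio $\sum a_iv_i/\sigma_i$ is a combination, with bounded coefficients, of a bounded number of candidates (2.4). Each of these has the same form, with $f_i=\psi_l\mathbf 1\{i\le j\}$. The bounds just obtained on $\|u\|$ and $\sum|a_i\delta_i|\,\|b_i\|$ apply to it, so its norm is $O_P(1)$. Therefore
$$u=\sum_ac_aD_a\quad\text{with}\quad\sum_a|c_a|n_a=O_P(1).\tag{A.5}$$

**4. The held-out regression.** Condition on the candidates. Their returns $X_a$, together with $X_0=1$ and $n_0=1$, are normal and polynomially many in $T$. Bernstein's inequality and a union bound give, with probability tending to one,
$$\Big|\frac1m\sum_{t\le m}X_{at}X_{bt}-EX_aX_b\Big|\le C\sqrt{\frac{\log T}m}\;n_an_b\quad\text{for all }a,b.$$
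On this event, $n_a/2\le\widehat n_a\le2n_a$. The objective in (2.5) also differs from $\mathcal L$ by $O((\log T)^{5/2}/\sqrt m)=o(1)$, uniformly over the feasible set.

Put $A=u'\delta$ and $B=\|u\|^2$. If $2A-B>0$, then $A>0$. By (A.5), $u/(1+A)$ is then feasible outside an event of vanishing probability. Its loss is
$$\frac{1+B}{(1+A)^2}\le\frac1{1+2A-B},$$
by the arithmetic-geometric mean inequality. Now (A.1) and (A.3) give $S(\widehat w)\ge\Lambda-o_P(1)$. If $2A-B\le0$, the same conclusion follows from (A.3) and $S\ge0$. As $\eta$ was arbitrary, (b) follows.

For (c), compare instead with $\Sigma^{-1}\mu/(1+\theta)=\sqrt\theta\,w^*/(\sigma(1+\theta))$. This is a feasible combination of the original assets, and its loss is $1/(1+\theta)$. □

## Appendix B Proof of Theorem 2(a)

By B1, $\theta\le M+1$ with probability tending to one. By Theorem 1, it suffices to find, for each $\eta>0$, a $J$ such that $\Lambda_J(\delta)\ge\Lambda^*-\eta-o_P(1)$.

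Put $\bar y_i=1/(\sqrt T\bar s_i)$, $x_i=\delta_i/\bar s_i+\zeta_i$ and $\omega_i=h_i\bar s_i^2$. Then
$$\omega_i\le(1+M)/T,\qquad\sum_i\omega_i(1+Ex_i^2)\le C,$$
where $C$ depends only on $M$ and $\bar\rho$. With $\phi$ the standard normal density, let
$$P_i(x,y)=E\,\phi(x-y\sqrt T\delta_i),\qquad\chi_i=\partial_x\log P_i .$$
Then $\chi_i(x_i,\bar y_i)=-E[\zeta_i\mid x_i]$, which has fourth moment at most $3$. The posterior mean of $\delta_i$ is $\bar s_i\big(x_i+\chi_i(x_i,\bar y_i)\big)$.

Fix $Q\ge1$ and take $g_i=1$. If $TE\delta_i^2>Q$, set $\varphi_i=0$. Otherwise let $\varphi_i$ be $\chi_i$ times a fixed Lipschitz cutoff with values in $[0,1]$, equal to one on $[-Q,Q]^2$ and zero outside $[-Q-1,Q+1]^2$.

In the second case, $P(|\sqrt T\delta_i|\le\sqrt{2Q})\ge1/2$. So on the larger square, $P_i$ is bounded below and its derivatives of order at most two are bounded, with constants depending only on $Q$. By B2, this $f$ belongs to $\mathcal F_J$ for some $J=J(Q,K)$.

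At the point $(x_i,\bar y_i)$, we have $\varphi_i=\chi_i$ unless $TE\delta_i^2>Q$, $\bar y_i>Q$ or $|x_i|>Q$. Weighted by $\omega_i$ and summed over $i$, the probabilities of these three events are at most $C/Q$, $C/Q^2$ and $C/Q^2$. By the Cauchy–Schwarz inequality, the weighted excess risk over the posterior mean is
$$\sum_i\omega_iE\big[(\varphi_i-\chi_i)^2(x_i,\bar y_i)\big]\le C/\sqrt Q.\tag{B.1}$$

Given $\delta$, the value of $f$ in (2.3) is
$$\sum_ih_i\delta_i^2-\sum_i\frac{1+\theta_i}{T_i}\,\mathcal R_i(\delta_i/s_i,y_i),\qquad\mathcal R_i(\lambda,y):=E\big(\zeta+\varphi_i(\lambda+\zeta,y)\big)^2 .$$
The functions $\mathcal R_i$ are uniformly bounded and Lipschitz. They equal one for $|y|>J$ and tend to one uniformly as $|\lambda|\to\infty$. Hence $\mathcal R_i(c\lambda,cy)\to\mathcal R_i(\lambda,y)$ uniformly as $c\to1$.

Since $\max_i\mathrm{Var}(\theta_i)\to0$, replacing $\theta_i$ by $E\theta_i$ throughout the second sum changes it by $o(1)$ in $L^1$. After this replacement its terms are independent and of order $1/T$, so it concentrates. The first sum concentrates by B1. By (B.1), the value is at least $\Lambda^*-C/\sqrt Q-o_P(1)$. Taking $Q$ large completes the proof. □

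## Appendix C Proof of Theorem 2(b)

We prove a statement that will also give Theorem 3(b).

**Proposition 2.** *Assume A1, A2 and B1. Suppose that $S(\widehat w)\ge\Lambda^*-o_P(1)$ uniformly over admissible $\Sigma$. For every $\eta>0$ there is $\kappa=\kappa(\eta,M,\bar\rho)$ such that, for every admissible $\Sigma_0$, one can draw an admissible $\Sigma$ independently of $\delta$ with the following properties:*

- *$P(\kappa^{-1}\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0)\to1$;*
- *for all large $T$, every rule satisfies $P(S(w)>\Lambda^*+\eta)\le\eta/2$.*

Theorem 2(b) follows from Theorem 2(a) and Proposition 2 by averaging over $\Sigma$.

*Proof.* Write $\Sigma_0=L_0L_0'$. The map $r\mapsto L_0^{-1}r$ and its inverse can both be applied to the observed panel, because hedges are observed whenever the hedged asset is. The map preserves $\delta$ and admissibility. So we may take $\Sigma_0=I$.

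Fix a small $\epsilon>0$. In this proof, $C$ depends only on $M$ and $\bar\rho$.

**1. The prior.** Split the assets into consecutive blocks of size $\lceil\epsilon T\rceil$, the last possibly smaller. There are at most $\bar\rho/\epsilon+1$ blocks. Let $K_i$ consist of the members of $H_i$ in blocks before that of $i$. Then $|K_i|\ge p_i-\lceil\epsilon T\rceil$. The set $K_i$ contains the hedge set of each of its members, so its squared maximum Sharpe ratio is $\vartheta_i=\sum_{j\in K_i}\delta_j^2$.

Set $\sigma_i=1$. For $i$ in block $j$, let $\beta_i$ vanish outside $K_i$ and have independent $N(0,1/\tau_j)$ entries on $K_i$. All parameters are independent.

We choose $\tau_j$ recursively. The first block has covariance $I$, so put $\kappa_1=1$. Suppose that the covariance of the first $j-1$ blocks has eigenvalues in $[1/\kappa_{j-1},\kappa_{j-1}]$ with probability tending to one. Set
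$$\tau_j=\epsilon\,c_\epsilon T/\kappa_{j-1}.$$
The betas of block $j$ form a Gaussian matrix with some entries set to zero. By Jensen's inequality, its expected operator norm is at most that of a full $N\times N$ Gaussian matrix, namely $2\sqrt{N/\tau_j}$. By Gaussian concentration, its norm is at most the constant $3\sqrt{\bar\rho T/\tau_j}$ with probability tending to one. The block triangular factor of the first $j$ blocks and its inverse then have bounded norms, which defines $\kappa_j$. Let $\kappa$ be the largest of these constants over $j\le\bar\rho/\epsilon+1$.

**2. A Bayes bound.** Give the investor $m$ additional periods in which all assets are observed. Let $\mathcal D$ denote all the data. Asset $i$ now has $n_i=T_i+m$ observations $Y_i$. Let $R_i$ contain the returns of $K_i$ in those periods, and write $\tau$ for the $\tau_j$ of its block (with $\tau_1=T$).

The likelihood is a product of regressions, so the pairs $(\delta_i,\beta_i)$ are independent given $\mathcal D$. Denote their posterior means by $(\bar\delta_i,\bar\beta_i)$. For a future return $r$, put
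$$\widetilde e_i=r_i-\bar\delta_i-\bar\beta_i'r_{K_i},\qquad q_i=r_{K_i}'(R_i'R_i+\tau I)^{-1}r_{K_i}.$$
Given $\mathcal D$, the $\widetilde e_i$ are martingale differences in $i$. Given $\mathcal D$ and $\delta_i$, the covariance of $\beta_i$ is $(R_i'R_i+\tau I)^{-1}$. Therefore
$$W_i:=E[\widetilde e_i^2\mid\mathcal D]\ge E[1+q_i\mid\mathcal D].$$

Any portfolio based on $\mathcal D$ has return $\sum_ic_i(\bar\delta_i+\widetilde e_i)$ for some $\mathcal D$-measurable $c$. Its posterior expected loss is
$$(1-c'\bar\delta)^2+\sum_ic_i^2W_i\ \ge\ \Big(1+\sum_i\bar\delta_i^2/W_i\Big)^{-1}.$$

Integrating out $\beta_i$ gives $Y_i\mid(R_i,\delta_i)\sim N(\delta_i\mathbf 1,\ I+R_iR_i'/\tau)$. This is equivalent to one normal observation of $\delta_i$ with precision
$$\Pi_i=\mathbf 1'(I+R_iR_i'/\tau)^{-1}\mathbf 1=\min_b\big\{\|\mathbf 1-R_ib\|^2+\tau\|b\|^2\big\}.$$
The parameters and noise of asset $i$ are independent of $(R_i,r_{K_i})$. Hence $E[\bar\delta_i^2\mid R_i,r_{K_i}]=G_i(1/\Pi_i)$.

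Conditional Jensen's inequality gives $1/W_i\le E[(1+q_i)^{-1}\mid\mathcal D]$. One more application of Jensen's inequality shows that every rule based on $\mathcal D$ satisfies
$$E\mathcal L(w)\ge\Big(1+\sum_{i=1}^NE\,\frac{G_i(1/\Pi_i)}{1+q_i}\Big)^{-1}.\tag{C.1}$$

**3. Evaluating the bound.** We first show that, for all $i$ and all large $T$,
$$E(1+q_i)^{-1}\le h_i+C\epsilon.\tag{C.2}$$
Since $q_i=\max_b\{2b'r_{K_i}-\|R_ib\|^2-\tau\|b\|^2\}$, deleting regressors can only lower $q_i$. Keep $p'=\min(|K_i|,\lfloor(1-\epsilon)T_i\rfloor)$ of them, and call the resulting matrix $R$. By Lemma 1 and the choice of $\tau$,
$$\tau\le\epsilon\,\lambda_{\min}(R'R)\tag{C.3}$$
with probability $1-o(1)$, uniformly in $i$. (For $p'=0$ this condition is vacuous.)

On (C.3), $q_i\ge q^0/(1+\epsilon)$, where $q^0$ is the quadratic form with the retained regressors and $\tau=0$. Now $1/(1+q^0)$ is one minus the leverage of the future row among $n_i+1$ exchangeable rows. The leverages sum to $p'$, so
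$$E(1+q^0)^{-1}=1-\frac{p'}{n_i+1}\le h_i+C\epsilon .$$
This proves (C.2).

Since $G_i\le E\delta_i^2$, the assets with $h_i<\sqrt\epsilon$ contribute at most $C\sqrt\epsilon$ to the sum in (C.1).

If $h_i\ge\sqrt\epsilon$, no regressor was deleted. Evaluate the minimum defining $\Pi_i$ at the least squares coefficient $b$. On (C.3), $\tau\|b\|^2\le\epsilon n_i$. Lemma 1 and B1 then give, with probability $1-o(1)$ uniformly in $i$,
$$\Pi_i\le(1+o(1))\frac{n_i-|K_i|}{1+E\vartheta_i}+\epsilon n_i\le(1+C\sqrt\epsilon)\frac{T_i-p_i}{1+E\vartheta_i}=:\frac1{\upsilon_i}.$$
The second inequality uses $\epsilon T_i\le\sqrt\epsilon\,(T_i-p_i)$.

The function $G_i$ is nonincreasing and $3$-Lipschitz. Indeed, the derivative formula for the minimum mean squared error (Guo, Wu, Shamai and Verdú (2011)) reads
$$-G_i'(v)=v^{-2}E\big[\mathrm{Var}(\delta_i\mid\delta_i+\sqrt v\zeta_i)^2\big].$$
The conditional variance equals $v\,\mathrm{Var}(\zeta_i\mid\delta_i+\sqrt v\zeta_i)$, so the right side is at most $E\zeta_i^4=3$.

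Together with (C.2), this gives
$$E\frac{G_i(1/\Pi_i)}{1+q_i}\le h_iG_i(\bar s_i^2)+3h_i(\bar s_i^2-\upsilon_i)+C\epsilon E\delta_i^2 .$$
By (2.2), $h_i(\bar s_i^2-\upsilon_i)\le(E\theta_i-E\vartheta_i+C\sqrt\epsilon)/T$. The difference $\theta_i-\vartheta_i$ involves only assets in the block of $i$, so $\sum_iE(\theta_i-\vartheta_i)\le\lceil\epsilon T\rceil M$. Summing over $i$ in (C.1), we obtain
$$E\mathcal L(w)\ge\frac1{1+\Lambda^*}-C\sqrt\epsilon.\tag{C.4}$$

**4. From quadratic loss to the Sharpe ratio.** Let $w$ be any rule based on the original panel, and compute $\widehat w$ from that panel too. We use the $m$ extra periods to choose between them and to scale the choice.

For either portfolio, if it is nonzero, let $X_1,\dots,X_m$ be its returns in the extra periods. Put
$$\widehat c=\frac{\sum X_t}{\sum X_t^2},\qquad\widehat a^2=\frac{(\sum X_t)^2}{m\sum X_t^2}.$$
For a zero portfolio, set both to zero. Choose the portfolio with the larger $\widehat a^2$ and multiply it by its $\widehat c$. Call the result $w^\circ$.

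This procedure is scale invariant, so in analyzing it we may take $X_t\sim N(a,1-a^2)$. The loss at scale $c$ is then $1-a^2+(c-a)^2$. For $s\ge0$,
$$Ee^{-sX_t^2}=\frac{\exp\{-sa^2/(1+2s(1-a^2))\}}{\sqrt{1+2s(1-a^2)}}\le(1+2s)^{-1/2}.$$
So the negative moments of $\sum X_t^2$ are at most those of $\chi^2_m$. As $\widehat c^2\le m/\sum X_t^2$, the fourth moment of $\widehat c$ is bounded. The law of large numbers now gives $E(\widehat c-a)^2\to0$ and $E|\widehat a^2-a^2|\to0$, uniformly in $a$.

By (A.1) and the hypothesis on $\widehat w$,
$$E\mathcal L(w^\circ)\le E\frac1{1+\max(S(w),S(\widehat w))}+o(1)\le\frac1{1+\Lambda^*}-\frac{\eta\,P(S(w)>\Lambda^*+\eta)}{(1+M+\eta)^2}+o(1),$$
uniformly in the rule $w$. Apply (C.4) to $w^\circ$ and choose $\epsilon$ small in terms of $\eta,M,\bar\rho$. □

## Appendix D Proofs of Theorem 3 and Corollary 1

**The recursion.** Suppose $N\le T$, and let $\ell_i$ be the right side of (2.7). The map $g\mapsto g(2-g)$ increases from $0$ to $1$ on $[0,1]$, so $g_N$ is well defined. Since $T_{i-1}\ge T_i$, we have $h_{i-1}\ge h_i+1/T_i$. Thus
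$$\frac{\ell_{i-1}}{h_{i-1}}\le\frac{h_ig_i(2-g_i)+g_i^2/T_i}{h_i+1/T_i}\le g_i(2-g_i).$$
All the $g_i(\ell)$ are therefore well defined, and they are nondecreasing in $i$. By backward induction they are continuous and nondecreasing in $\ell$. By (2.8), $V$ is nonnegative and $1$-Lipschitz.

For $g\in[0,1]^N$ and $\nu\in[0,\infty)^N$, define
$$\begin{aligned}\Gamma(g,\nu)&=\sum_i\Big\{h_ig_i(2-g_i)\nu_i-\frac{g_i^2}{T_i}\Big(1+\sum_{j<i}\nu_j\Big)\Big\}\\&=\sum_i\nu_i\Big\{h_ig_i(2-g_i)-\sum_{j>i}\frac{g_j^2}{T_j}\Big\}-\sum_i\frac{g_i^2}{T_i}.\end{aligned}\tag{D.1}$$
At $\nu_i=\delta_i^2$, this is the value in (2.3) of the linear estimator $f_i(x,y)=g_ix$.

*Proof of Theorem 3(a).* The claim is trivial if $N>T$. Otherwise take $g=g(\ell)$ at the maximizer in (2.8). By (D.1), $\Gamma(g,\nu)=V(\theta)$ whenever $\sum\nu_i=\theta$.

Round each $g_i$ down to a multiple of $1/J$. This lowers $\Gamma$ by at most $2M/J$. By monotonicity, the rounded sequence changes at most $J$ times. Hence $\Lambda_J(\delta)\ge V(\theta)-2M/J$, and Theorem 1(b) applies. □

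*Proof of Theorem 3(b).* We construct laws satisfying B1 with $E\theta=\theta_0$ and $\Lambda^*\le V(\theta_0)+o(1)$.

If $N>T$, then $h_N=0$. Take $\delta_N=\sqrt{\theta_0}$ and all other $\delta_i=0$, so that $\Lambda^*=0$.

Suppose $N\le T$. For $g\in[0,1]^N$, let $\ell$ be the smallest of the braces in the second line of (D.1). Then $\ell\le h_N$, and
$$\min_{\nu\ge0,\ \sum\nu_i=\theta_0}\Gamma(g,\nu)=\theta_0\ell-\sum_ig_i^2/T_i .$$
If $\ell<0$, this is negative. If $\ell\ge0$, backward induction gives $g_i\ge g_i(\ell)$ for all $i$. In both cases the minimum is at most $V(\theta_0)$.

The function $\Gamma$ is concave in $g$ and affine in $\nu$, and both range over compact convex sets. The minimax theorem therefore gives a $\nu$ with $\sum\nu_i=\theta_0$ and $\max_g\Gamma(g,\nu)\le V(\theta_0)$.

Let $\delta_i\sim N(0,\nu_i)$ if $\nu_i\le T^{-1/2}$, and let $\delta_i=\sqrt{\nu_i}$ otherwise. Then $\sum\mathrm{Var}(\delta_i^2)\le2\theta_0T^{-1/2}$, so B1 holds.

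For a Gaussian coordinate, $h_iG_i(\bar s_i^2)=h_i\nu_i^2/(\nu_i+\bar s_i^2)$. This is the maximum over $g_i$ of the $i$th term in the first line of (D.1). For a nonrandom coordinate, $h_iG_i=h_i\nu_i$ exceeds that maximum by at most $h_i\bar s_i^2\le(1+M)/T$. There are at most $M\sqrt T$ such coordinates. Hence $\Lambda^*\le V(\theta_0)+o(1)$.

In both cases $\theta\xrightarrow{P}\theta_0$. Part (a) and the Lipschitz property of $V$ verify the hypothesis of Proposition 2. Apply it with $\Sigma_0=I$ and tolerance $\eta/2$. With probability tending to one, the eigenvalue bounds hold, $\theta\le M$, $|\theta-\theta_0|\le\eta$ and $\Lambda^*\le V(\theta)+\eta/2$. Averaging over the markets in this event yields the required one. □

*Proof of Corollary 1.* The old assets contribute $o(1)$ to $\sum g_i^2/T_i$. Fix $\ell<1-\rho$, and write $\ell=2c-c^2/(1-\rho)$ with $0\le c<1-\rho$.

Over the young assets, (2.7) is the Euler scheme with step $1/T$ for
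$$\frac{d\ell}{dh}=\Big(1-\sqrt{1-\ell/h}\Big)^2,\qquad1-\rho\le h\le1-a .$$
The ratio $\ell_i/h_i$ is bounded away from one, so the right side is Lipschitz along the scheme. The solution is $\ell(h)=2c-c^2/h$. The objective in (2.8) therefore converges to
$$2c\theta-c^2\Big(\frac{1+\theta}{1-\rho}-\frac1{1-a}\Big).$$
Because $\sum g_i(\ell)^2/T_i$ is nondecreasing in $\ell$, rounding $\ell$ down to a grid of mesh $\epsilon$ in $[0,1-\rho)$ costs at most $\theta\epsilon+o(1)$. So the maxima converge too. The quadratic is maximized at a point of $[0,1-\rho]$, and its maximum is the stated limit. □

## Appendix E Proof of Proposition 1

Both plug-in rules are equivariant under the group of Section 2.1. So for these rules we may take $\Sigma=I$ and $\mu=(\delta',0)'$, where $\delta$ now denotes the old coordinates. The second limit in (1.2) is (1.1) with $\rho=3/4$.

We use the following standard limits (El Karoui (2010, 2013)). Let $\widehat S$ be a normalized standard Wishart matrix whose ratio of dimension to degrees of freedom tends to $1/2$. For an independent unit vector $e$,
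$$e'\widehat S^{-1}e\xrightarrow{P}2,\qquad e'\widehat S^{-2}e\xrightarrow{P}8.\tag{E.1}$$

Let $R$, $\widehat\mu$ and $\widehat S$ be the return matrix, sample mean and maximum likelihood covariance of the old assets over the last $T$ periods. Put $y=\widehat S^{-1}\widehat\mu$ and $\widehat\theta=\widehat\mu'y$. By (E.1), polarization and Lemma 1, in probability,
$$y'\delta\to2\theta,\qquad\|y\|^2\to8\theta+4,\qquad1+\widehat\theta\to2(1+\theta),\qquad\operatorname{tr}(R'R)^{-1}\to1 .$$

Regress the young assets on $(\mathbf 1,R)$. Let $\widehat\alpha$, $\widehat B$ and $\widehat\Sigma_u$ be the maximum likelihood intercepts, slopes and residual covariance, and put $x=\widehat\Sigma_u^{-1}\widehat\alpha$. By the factorization of the likelihood, the plug-in portfolio based on all the data is proportional to
$$\big(w_{\rm old}-\widehat B'x,\ x\big).$$
Here $w_{\rm old}$ is the unscaled plug-in portfolio of the old assets from their long history, so $\|w_{\rm old}-\delta\|\xrightarrow{P}0$.

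Given $R$, we have
$$\widehat\alpha\sim N\big(0,(1+\widehat\theta)I/T\big),\qquad\widehat B'=-\frac{y\,\widehat\alpha'}{1+\widehat\theta}+\mathcal E,$$
where the columns of $\mathcal E$ are i.i.d. $N(0,(R'R)^{-1})$. The variables $\widehat\alpha$, $\mathcal E$ and $\widehat\Sigma_u$ are conditionally independent. The matrix $T\widehat\Sigma_u$ is standard Wishart, with dimension asymptotic to $T/4$ and degrees of freedom asymptotic to $T/2$.

Since $\|\widehat\alpha\|^2/(1+\widehat\theta)\to1/4$, (E.1) gives, in probability,
$$\frac{\widehat\alpha'x}{1+\widehat\theta}\to1,\qquad\|x\|^2\to16(1+\theta),\qquad\|\mathcal Ex\|^2\to16(1+\theta).$$
As $\|(R'R)^{-1}\|=O_P(1/T)$, the vector $\mathcal Ex$ is asymptotically orthogonal to $\delta$ and $y$.

Up to an error of norm $o_P(1)$, the portfolio is thus $(\delta+y-\mathcal Ex,\ x)$. Its mean tends to $3\theta$, and its variance tends to
$$\theta+4\theta+(8\theta+4)+32(1+\theta)=45\theta+36 .$$
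This proves the first limit in (1.2).

Finally, take $f_i(x,y)=x$ for the old assets and $f_i=0$ for the young ones in (2.3). This gives $\Lambda_1(\delta)\to\theta$, and Theorem 1(b) yields $S(\widehat w)\xrightarrow{P}\theta$. □
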